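\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\alarm}{\textsc{alarm}}
\newenvironment{proof}{\paragraph{\bf Proof:}}{\hspace*{\fill}\(\Box\)\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Capacity of Synchronous Byzantine Consensus with One-Way Links:\\ Three Cuts and Three Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity of Byzantine consensus in every synchronous directed network in which consensus is solvable, including networks in which some nodes cannot be heard reliably, or at all. The error-free worst-case capacity is the minimum of three cuts: a directed cut, an undirected cut, and an error-correction cut caused by missing feedback. The third cut drops out if throughput is measured separately in each execution. The second drops out as well if vanishing error is allowed and the adversary cannot foresee coin tosses. Each relaxation can raise the capacity by an arbitrarily large factor.
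\end{abstract}

\section{Introduction}

Liang and Vaidya \cite{LV11} asked how many bits per unit time a network with capacity-limited links can agree on when up to $f$ nodes are Byzantine. They proved an upper bound $I^*$ for every directed network, and matched it with an error-free algorithm for complete networks of four nodes. The conference version \cite{LV12a} adds a probabilistically correct algorithm that attains $I^*$ in larger networks. For the related broadcast problem, they reached one third of the capacity in $(2f+1)$-connected networks \cite{LV12b}.

These error-free algorithms need every node to be able to broadcast reliably, so that failures can be reported and diagnosed jointly. Tseng and Vaidya \cite{TV} showed that consensus is solvable in many directed networks that offer no such broadcast. In this report we find the {\bf exact capacity} of every synchronous directed network in which consensus is solvable.

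There are $n$ nodes, each with an input. At most $f$ of them are {\em faulty}, where $1\le f<n/3$. A consensus algorithm has to meet three requirements:
\begin{itemize}
\item {\em Termination}: each fault-free node produces an output.
\item {\em Consistency}: no two fault-free nodes produce different outputs.
\item {\em Validity}: when the fault-free nodes have a common input, that input is their output.
\end{itemize}

Section \ref{sec:upper} defines a directed cut $D^*\le I^*$, an undirected cut $U^*$, and an error-correction cut $E^*$. For every network in which consensus is solvable, we prove
\[
\begin{array}{lcll}
C_{wc}&=&\min\{D^*,U^*,E^*\}&\mbox{(no error, worst-case throughput),}\\
C_{ex}&=&\min\{D^*,U^*\}&\mbox{(no error, limiting throughput of each execution),}\\
C_{rand}&=&D^*&\mbox{(vanishing error, future coin tosses unknown).}
\end{array}
\]
The first formula is the main result. The cut $E^*$ is infinite in $(2f+1)$-connected networks, but elsewhere it can be the only bottleneck. For arbitrarily large $M$, there is a five-node network with $I^*=D^*=U^*=M+1$ and $C_{wc}=1$. One extra link, of any positive capacity, raises $C_{wc}$ to $M+1$. Our results concern rates in a fixed network. We do not optimize input length or computation.

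We build on several known ideas. The upper bounds use indistinguishable scenarios, as in \cite{FLM,LV11}. The argument for $U^*$ is the one used for broadcast in \cite{LV12b} and for equality testing in \cite{AES}. The cut $E^*$ is a relative of the Singleton-type bounds of network error correction, where feedback links are known to matter \cite{KHEA,KTT}. The algorithm uses linear network coding \cite{ACLY,KM} and a construction of Vrana and Christandl \cite{VC}. It amortizes the cost of failures, as dispute control does \cite{BH,LV12b}. However, our nodes cannot keep a common list of disputes, and a node that detects an error may be unable to ask for help. Sections \ref{sec:repair} and \ref{sec:blame} overcome these two obstacles.

\subsection{Models}
We work in the setting of \cite{LV11}.

\subsubsection{Network Model}
The network $G$ is a directed graph on a set $V$ of $n$ nodes, and it is known to all of them. Each ordered pair $uv$ has a capacity $c_{uv}\ge0$, and is a {\em link} if $c_{uv}>0$. For disjoint sets $X,Y$, write $c(X,Y)=\sum_{u\in X,v\in Y}c_{uv}$.

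Time is divided into rounds whose lengths are fixed in advance, with finitely many rounds in a bounded interval. In a round of length $\theta$, link $uv$ carries a string of $\lfloor\theta c_{uv}\rfloor$ bits. A missing string is read as zeros. Hence the traffic from $X$ to $Y$ up to time $t$ takes at most $2^{t\,c(X,Y)}$ values, which is the counting convention of \cite{LV11}. The {\em view} of a node is its input together with all it has received. A fault-free node computes its messages from its view at the start of the round.

\subsubsection{Adversary Model}
A {\em fault set} is a set of at most $f$ nodes. The adversary sees all inputs, messages and states. It may corrupt nodes at any time, as long as the nodes ever corrupted form a fault set, and it controls them completely. If the algorithm is randomized, the adversary sees each coin as soon as it is tossed, but not earlier.

Call $G$ {\em feasible} if deterministic consensus on one bit is solvable in $G$. By \cite[Theorem 1]{TV}, this holds exactly when, for every partition of $V$ into a fault set $F$ and two nonempty sets, the two sets can be named $X,Y$ so that each node of $Y$ is the end of $f+1$ otherwise disjoint paths from $X$ in $G-F$. In that case \cite{TV} gives a one-bit algorithm whose time and communication are bounded in terms of $G$. We use it as a black box. In an infeasible network, error-free algorithms cannot agree even on the first bit.

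\subsection{Capacity of Consensus}
For deterministic algorithms, inputs are infinite bit sequences, of which finitely many bits are read in each round. Output bits are decided irrevocably. Let $b(t)$ be the length of the longest prefix that all fault-free nodes have decided by time $t$.

The definition in \cite{LV11} takes the limit of $b(t)/t$ within one execution. The upper bound proof there, like the definition in \cite{LV12b}, uses a deadline common to all executions. These two notions turn out to differ, so we treat both.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
Each {\bf capacity} is the supremum of the rates $R$ for which the stated algorithm exists.
\begin{itemize}
\item $C_{wc}(G)$: a deterministic algorithm with $\liminf_{t}\,(\min b(t))/t\ge R$, where the minimum is over all executions.
\item $C_{ex}(G)$: a deterministic algorithm with $\liminf_t b(t)/t\ge R$ in every execution.
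\item $C_{rand}(G)$: for every $\epsilon>0$ and arbitrarily large $L$, a randomized algorithm for $L$-bit inputs that ends by time $L/R$ and fails with probability at most $\epsilon$, for all inputs and adversaries.
\end{itemize}}}
\end{center}
Clearly $C_{wc}\le C_{ex}$.

\section{Upper Bound}
\label{sec:upper}

A set $N$ is {\em closed in $G-X$} if it is a nonempty subset of $V\setminus X$ and every link entering $N$ starts in $X$. For example, the nodes that have a path in $G-X$ to a given node form a closed set. Paths of length zero are allowed throughout. In the following definitions a minimum over an empty range is $\infty$.

\begin{itemize}
\item {\bf Directed cut.} $D^*$ is the minimum of $c(V\setminus(F\cup S),S)$ over fault sets $F,F'$, sets $N$ closed in $G-(F\cup F')$, and nonempty sets $S$ disjoint from $F\cup N$.

\item {\bf Undirected cut.} $U^*$ is the minimum of $c(S,S')+c(S',S)$ over fault sets $F$ and disjoint nonempty sets $S,S'$ whose union is closed in $G-F$.

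\item {\bf Error-correction cut.} $E^*$ is the minimum of $c(N_1\cap N_2,S)$ over fault sets $F_1,F_2$, sets $N_i$ closed in $G-F_i$ for $i=1,2$, and nonempty sets $S$ with two properties: $S$ is disjoint from $F_1\cup F_2\cup N_1\cup N_2$, and every link entering $S$ starts in $F_1\cup F_2\cup(N_1\cap N_2)$.
\end{itemize}

The bound $I^*$ of \cite{LV11} is the minimum of $c(V\setminus(F\cup S),S)$ over disjoint fault sets $F,S$ with $S\ne\emptyset$. The choice $F'=S$ and $N=V\setminus(F\cup S)$ shows that $D^*\le I^*$.

\begin{theorem}
\label{thm:upper}
Every network satisfies
\[
C_{rand}\le D^*,\qquad C_{ex}\le\min\{D^*,U^*\},\qquad C_{wc}\le\min\{D^*,U^*,E^*\}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal E(x)$ be the execution without faults in which all inputs are $x$. Below, faulty nodes send zeros unless stated otherwise. Scenarios that refer to each other are defined together, by induction on the rounds.

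{\em Directed cut.} Let $F,F',N,S$ attain $D^*$. For each $x$, consider two scenarios.
\begin{enumerate}
\item $F$ is faulty. The nodes of $S$ have input $0$ and the others have input $x$. Each node of $F\setminus F'$ sends to $N$ what it sends in scenario 2.
\item $F'$ is faulty and all inputs are $x$. Each node of $F'\setminus F$ sends to $N$ what it sends in scenario 1.
\end{enumerate}
The nodes of $N$ have the same views in both. By validity in scenario 2 and consistency in scenario 1, a prefix decided by all fault-free nodes in scenario 1 is a prefix of $x$. In that scenario $S$ receives zeros from $F$. So, as $x$ varies, the joint view of $S$ at time $t$ takes at most $2^{tD^*}$ values. For uniformly random $x$, this gives
\[
\Pr[\,b(t)\ge r\mbox{ in scenario 1}\,]\le 2^{tD^*-r}.
\]
If every execution has throughput above $R$, the left side tends to 1 for $r=\lceil Rt\rceil$. Hence $R\le D^*$, and $C_{ex}\le D^*$.

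For a randomized algorithm, let $N$ use the same coins in both scenarios. The adversary of each scenario simulates the remaining nodes of the other. With probability at least $1-2\epsilon$, both runs succeed and $S$ outputs $x$ in scenario 1. For fixed coins of $S$, at most $2^{tD^*}$ outputs are possible by time $t=L/R$. Thus $1-2\epsilon\le2^{tD^*-L}$, and $C_{rand}\le D^*$.

{\em Undirected cut.} Let $F,S,S'$ attain $U^*$. Suppose that every execution has throughput above some $R>U^*$, and put $r=\lceil Rt\rceil$. For large $t$, a random $x$ has $b(t)\ge r$ in $\mathcal E(x)$ with probability at least $1/2$. Such inputs have at least $2^{r-1}>2^{tU^*}$ different prefixes of length $r$. So two of them, $x$ and $x'$, have different prefixes and produce the same traffic between $S$ and $S'$ up to time $t$.

Give $x$ to $S$ and $x'$ to $S'$. Let $F$ be faulty, acting towards $S$ as in $\mathcal E(x)$ and towards $S'$ as in $\mathcal E(x')$. Up to time $t$, the set $S$ sees $\mathcal E(x)$ and the set $S'$ sees $\mathcal E(x')$. They decide different prefixes, a contradiction. Hence $C_{ex}\le U^*$.

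{\em Error-correction cut.} Let $F_1,F_2,N_1,N_2,S$ attain $E^*<\infty$. Suppose that $b(t)\ge r>tE^*$ in all executions. Choose $x_1,x_2$ with different $r$-bit prefixes such that $\mathcal E(x_1)$ and $\mathcal E(x_2)$ have the same traffic from $N_1\cap N_2$ to $S$ up to time $t$. For $i=1,2$, define scenario $i$ as follows.
\begin{itemize}
\item $F_i$ is faulty. The nodes of $S$ have input $0$ and the others have input $x_i$.
\item Towards $N_i$, the nodes of $F_i$ act as in $\mathcal E(x_i)$.
\item Towards $S$, each node of $F_i\setminus F_{3-i}$ acts as it does in scenario $3-i$.
\end{itemize}
Since $N_i$ is closed in $G-F_i$, it sees $\mathcal E(x_i)$ in scenario $i$, whatever $S$ does. So it decides the prefix of $x_i$, and $S$ must do the same by time $t$. But up to time $t$, every link entering $S$ carries the same traffic in the two scenarios. This contradiction gives $C_{wc}\le E^*$.
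\end{proof}

Suppose that $G$ is $(2f+1)$-connected, that is, it stays strongly connected after the removal of any $2f$ or fewer nodes. Then the only closed set in $G-X$, for $|X|\le 2f$, is $V\setminus X$. Hence $D^*=I^*$ and $E^*=\infty$. If also $n=3f+1$, then $U^*\ge I^*$. Indeed, we can move nodes from $S,S'$ into $F$ until $|F|=f$, keeping both sides nonempty, and then one side has at most $f$ nodes. So our formulas contain the four-node theorem of \cite{LV11}.

The following feasible networks separate the bounds. In all of them $f=1$ and $M\ge10$, and a {\em clique} is a set of four nodes with all twelve links of capacity $M$.
\begin{enumerate}
\item Take a clique and a fifth node $p$ without outgoing links. Three clique nodes have links to $p$, of capacities $M,M,1$. Every closed set contains all the clique nodes that were not removed. It follows that $I^*=D^*=U^*=M+1$ and $E^*=1$, each attained with $S=\{p\}$.

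Now add a link of any positive capacity from $p$ to a clique node $a$. The definition of $E^*$ then forces $F_1=F_2=\{a\}$, and the minimum of the three cuts becomes $M+1$.

\item Join two cliques by all 32 possible links, each of capacity 1. Then $I^*=D^*=2M+4$ and $E^*=\infty$, while $U^*=24$.

\item In the previous network, delete the 16 links from the second clique to the first. Then $I^*=2M$ and $D^*=12$.
\end{enumerate}

\section{Worst-Case Capacity of Directed Networks}
\label{sec:main}

This section constructs an algorithm that meets the last bound of Theorem \ref{thm:upper}.

\begin{theorem}
\label{thm:main}
Every feasible network has $C_{wc}=\min\{D^*,U^*,E^*\}$. Moreover, for every positive $R$ below this value, there are arbitrarily large $L$ for which a deterministic algorithm solves consensus on $L$-bit inputs by time $L/R$ in every execution.
\end{theorem}

Let $C=\min\{D^*,U^*,E^*\}$. We may assume $C>0$. Choose $\delta>0$ below every link capacity, and small enough that $k=\lfloor C/\delta\rfloor-n^2$ is positive. Split each link $uv$ into $\lfloor c_{uv}/\delta\rfloor$ {\em unit links}. Any set of links of total capacity at least $C$ then contains at least $k$ unit links.

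Before describing the algorithm, we construct its code. The next theorem adapts the construction of Vrana and Christandl \cite{VC}. Fixing all inner products, as we do in its proof, is the device behind Behrend-type equality tests \cite{AES} and polytope codes \cite{KTT}.

\begin{theorem}
\label{thm:code}
Let $H$ be a loopless $k$-edge-connected multigraph with at least two vertices, and let $\rho<k$. For all large $\sigma$ and every set $\mathcal X$ of size at most $2^{\rho\sigma}$, there are maps $\varphi_e:\mathcal X\to\{0,1\}^\sigma$, one for each edge, with the following property. If each vertex $u$ holds $x_u\in\mathcal X$, and $\varphi_e(x_u)=\varphi_e(x_v)$ for every edge $e=uv$, then all the $x_u$ are equal.
\end{theorem}

\begin{proof}
Let $H$ have $p$ edges and edge connectivity $\lambda\ge k$. We use \cite[Theorem 3]{VC}, which rests on \cite{LSS}: there are vectors $w_e\in\mathbb Z^{p-\lambda}$ such that any $p-\lambda$ of them are linearly independent, and $\langle w_e,w_{e'}\rangle=0$ whenever $e,e'$ have no common endpoint.

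Put $d=\lfloor\sqrt\sigma\rfloor$. A {\em word} $y$ assigns to each edge a vector $y_e\in\{0,\dots,2^d-1\}^d$, which fits in $\sigma$ bits. There are $2^{pd^2}$ words. The matrix $A(y)=\sum_e w_ey_e^{T}$ has $(p-\lambda)d$ entries, each with $O(2^d)$ possible values. The inner products $\langle y_e,y_{e'}\rangle$ jointly take $2^{O(d)}$ values. So at least $2^{\lambda d^2-O(d)}\ge2^{\rho\sigma}$ words share the same matrix $A$ and the same inner products $\Gamma_{ee'}$. Assign distinct words of this class to the elements of $\mathcal X$, and let $\varphi_e$ return component $e$.

Suppose the vertices hold words $y^u$ that agree across each edge $e$, with common component $z_e$. Put $\omega=\sum_{e,e'}\langle w_e,w_{e'}\rangle\Gamma_{ee'}$. For the entrywise inner product of matrices, we have three identities.
\begin{itemize}
\item $\langle A,A\rangle=\omega$, by expansion.
\item $\langle A(z),A\rangle=\omega$. In the term $\langle w_ez_e^T,A\rangle$, expand $A$ as $A(y^u)$ for an endpoint $u$ of $e$.
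\item $\langle A(z),A(z)\rangle=\omega$. Only pairs $e,e'$ with a common endpoint contribute, and for these $\langle z_e,z_{e'}\rangle=\Gamma_{ee'}$.
\end{itemize}
Hence $\|A(z)-A\|^2=0$, so $\sum_e w_e(z_e-y^u_e)^T=0$ for every $u$. The terms of the edges at $u$ vanish, and there are at least $\lambda$ of them. The remaining $w_e$ are linearly independent. Therefore $y^u=z$ for every $u$.
\end{proof}

We need such a test on many graphs at once, because the faulty set is unknown. The same links must also carry data. We achieve both by adding shifted copies of the tests to the data.

A {\em test graph} is a loopless $k$-edge-connected multigraph on two or more nodes of $V$ whose edges are named by distinct unit links. An edge need not have the same endpoints as the unit link that names it. List the test graphs as $H_1,\dots,H_J$. The number $J$ depends only on $G$ and $\delta$.

Let $m,B,q$ be large integers, let $\F=GF(2^q)$, and put $\ell=km$. With $\sigma=(m+n)q$ and $\rho=km/(m+n)$, Theorem \ref{thm:code} gives maps $\varphi^j_e:\F^\ell\to\F^{m+n}$ for each $H_j$. Put $\varphi^j_e=0$ if $e$ is not in $H_j$.

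A {\em block value} is a map $x:\mathbb Z^J\to\F^\ell$ that vanishes outside $\{1,\dots,B\}^J$. It is transmitted in {\em generations} $g\in\{1,\dots,B+1\}^J$, each of $m+n$ steps. Writing $\mathbf 1_j$ for the $j$-th unit vector of $\mathbb Z^J$, define the {\em mask}
\[
\mu_e(x,g)=\sum_{j=1}^J\varphi^j_e\big(x(g-\mathbf 1_j)\big)\in\F^{m+n},
\]
with coordinates $\mu_{e,s}(x,g)$. A {\em packet} is a pair $(h,y)$ with {\em header} $h\in\F^\ell$ and $y\in\F$. A packet on unit link $e$ in step $s$ of generation $g$ {\em fits} $x$ if
\begin{equation}
\label{eq:fit}
y=h\cdot x(g)+\mu_{e,s}(x,g).
\end{equation}
A {\em record} of $e$ has one packet for each pair $(g,s)$. It fits $x$ if all its packets do.

\begin{corollary}
\label{cor:code}
Suppose each vertex $u$ of a test graph holds a block value $x_u$, and each edge $uv$ has a record that fits both $x_u$ and $x_v$. Then all the $x_u$ are equal. In particular, given records of $k$ distinct unit links, at most one block value fits them all.
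\end{corollary}

\begin{proof}
Let the graph be $H_j$. If the values differ, choose a position $g$ of disagreement with the largest $j$-th coordinate. Then $g'=g+\mathbf 1_j$ is a generation. The values agree at $g'$ and at every $g'-\mathbf 1_i$ with $i\ne j$. So (\ref{eq:fit}) in generation $g'$ gives $\varphi^j_e(x_u(g))=\varphi^j_e(x_v(g))$ on every edge $e=uv$. By Theorem \ref{thm:code} the values agree at $g$, a contradiction. For the last claim, use the test graph with two vertices and $k$ parallel edges.
\end{proof}

The algorithm uses three basic operations.
\begin{enumerate}
\item ``The nodes {\em flood} messages'':

Each node sends a message of a prescribed length along every simple path that starts at it, on a fixed schedule. A node with nothing to say sends a blank. A copy whose path has no faulty node arrives intact. Comparing the copies whose paths avoid a suspected fault set is a technique also used in \cite{STV}.

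\item ``The nodes {\em vote}'':

They run the one-bit algorithm of \cite{TV}. All fault-free nodes get the same result, and some fault-free node proposed it.

\item ``Node $u$ {\em combines} its slots for $(e,s)$'':

In each generation, $u$ has $\ell$ input slots, and one slot for each incoming unit link and step. Slot $i$ holds a pair $(h_i,z_i)\in\F^\ell\times\F$. For an outgoing unit link $e$ and a step $s$, node $u$ computes $\sum_i\alpha_{e,s,i}(h_i,z_i)$. The sum is over the input slots and the slots of steps before $s$.

To choose the coefficients, first regard them as indeterminates over $GF(2)$. Define the {\em admissible} formal headers for $(e,s)$ by induction on $s$. They are the sums $\sum_i\alpha_{e,s,i}h_i$ in which the $i$-th input slot has header zero or the $i$-th unit vector, and every other slot has header zero or one admissible for that slot. There are finitely many, and they do not depend on $q$. So for large $q$ we can fix coefficients in $\F$ at which every nonzero $\ell\times\ell$ determinant of admissible headers stays nonzero.

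A header is sent as the index of its formal version. This takes $\eta$ bits, with $\eta$ independent of $q$. Two spare indices encode the signals \textsc{ok} and \alarm.
\end{enumerate}

Every round has length $(q+\eta)/\delta$, so each unit link can carry one packet per round. The input is divided into $W$ {\em frames} of $Q$ block values each. Thus $L=WQB^Jkmq$.

Each node is {\em active} or {\em passive}, and it regards each incoming link as {\em live} or {\em dead}. Initially all nodes are active and all links are live. Floods and votes always use all links.

A frame has five phases, named {\em Select, Transmit, Vote, Repair} and {\em Blame}. From now on $F$ denotes the actual faulty set. We argue by induction on the frames, over all executions simultaneously, with the following hypothesis.
\begin{quote}
{\bf Invariant.} At the start of the frame, every link between fault-free nodes is live.
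\end{quote}
Theorem \ref{thm:blame} completes the induction.

\subsection{Phase Select}
\begin{enumerate}
\item Each node floods whether it is active.
\item Node $u$ proposes ``continue'' if, for some fault set $F'\not\ni u$, all copies it received along paths avoiding $F'$ say ``active''. Otherwise it proposes ``stop''.
\item The nodes vote. On ``stop'', they output the all-zero $L$-bit value and terminate.
\end{enumerate}

\begin{theorem}[Correctness of Phase Select]
\label{thm:select}
If the result is ``stop'', some fault-free node is passive. If it is ``continue'', every nonempty set $S$ of passive fault-free nodes has $c(V\setminus(F\cup S),S)\ge D^*$. In the latter case, every set closed in $G-F$ contains an active node.
\end{theorem}

\begin{proof}
If all fault-free nodes are active, each of them can take $F'=F$, so the result is ``continue''. Conversely, on ``continue'' some fault-free $u$ found a suitable $F'$. The nodes with a path to $u$ in $G-(F\cup F')$ form a closed set $N$, and all of them are active. So $S$ is disjoint from $F\cup N$, and the definition of $D^*$ applies. The last claim follows from $D^*>0$.
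\end{proof}

\subsection{Phase Transmit}
The $Q$ blocks are handled in turn. Each block consists of its generations, in lexicographic order, followed by $n^2+n$ waiting steps. A step takes one round, so a block has
\[
P=(B+1)^J(m+n)+n^2+n
\]
steps. Number the steps of the phase $1,\dots,QP$. Let $T_b$ be the last step of block $b$ before its waiting steps.

Every node starts the phase {\em running}, and may {\em halt} at the end of a step. A halted node sends \alarm{} on all outgoing unit links in every remaining step of the phase. All nodes, halted or not, store everything they receive.

A running node $u$ builds an {\em estimate} $x_u$ of the current block value. In generation $g$ it acts as follows.
\begin{enumerate}
\item If $u$ is active, its $i$-th input slot gets the $i$-th unit vector and the $i$-th symbol of its input at $g$. If $g\notin\{1,\dots,B\}^J$, passive nodes do the same, all these symbols being zero. Otherwise a passive node puts $(0,0)$ in its input slots.

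\item In step $s$, for each outgoing unit link $e$, it combines its slots into $(h,z)$ and sends $(h,\,z+\mu_{e,s}(x_u,g))$. The mask needs only earlier generations and positions known to be zero.

\item A packet $(h,y)$ received in step $s$ on a unit link $e$ of a live link goes into its slot as $(h,\,y-\mu_{e,s}(x_u,g))$. Slots of dead links get $(0,0)$.

\item At the end of the generation, if exactly one $\xi\in\F^\ell$ satisfies $z_i=h_i\cdot\xi$ for all slots, it sets $x_u(g)=\xi$. Otherwise it halts.
\end{enumerate}
In waiting steps a running node sends \textsc{ok}. In any step, it halts if it receives \alarm{} on a live link. A malformed message, including one with an inadmissible header, counts as \alarm.

Let $\tau_u$ be the step in which $u$ halts, or $\infty$ if it does not. Node $u$ {\em completes} block $b$ if $\tau_u>T_b$, and {\em accepts} it if $\tau_u>T_b+n$. If $u$ completes a block, then by rule 4 its estimate fits all the packets of that block that it sent, and all those it received on live links. By the invariant,
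\begin{equation}
\label{eq:spread}
\tau_v\le\tau_u+n-1\quad\mbox{if $u$ has a path to $v$ in $G-F$ and $\tau_u+n-1\le QP$.}
\end{equation}

\begin{theorem}[Correctness of Phase Transmit]
\label{thm:transmit}
\mbox{}
\begin{enumerate}
\item[(a)] All fault-free nodes that accept block $b$ have the same estimate. It is the input of an active fault-free node for that block.
\item[(b)] Suppose a fault-free node $v$ is running at the start of a generation, and receives no \alarm{} on a live link during it. Then the headers in its slots span $\F^\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose some fault-free node accepts. Let $N$ be the set of nodes with a path in $G-F$ to such a node. It is closed in $G-F$, and by (\ref{eq:spread}) all its nodes complete the block. If $|N|\ge2$, the unit links inside $N$ form a test graph, because $U^*\ge C$. By Corollary \ref{cor:code}, all estimates in $N$ are equal. By Theorem \ref{thm:select}, $N$ contains an active node, and its estimate is its input.

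(b) We may assume that $v$ is passive and $g\in\{1,\dots,B\}^J$. Form a flow network with vertices $(u,s)$ for $u\notin F$ and $0\le s\le m+n$. It has infinite arcs $(u,s-1)\to(u,s)$, and a unit arc $(u,s-1)\to(w,s)$ for each unit link from $u$ to $w$. The sources are the vertices $(u,0)$ with $u$ active, and the sink is $(v,m+n)$.

For a finite cut, let $S_s$ be the set of nodes $u$ with $(u,s)$ on the sink side. Then $S_0\supseteq\dots\supseteq S_{m+n}\ni v$, and all these nodes are passive. At least $m$ indices $s$ have $S_{s-1}=S_s$. Each contributes at least $k$ arcs to the cut, by Theorem \ref{thm:select}. So there are $\ell=km$ paths from the sources to the sink with no unit arc in common.

No unit arc of these paths carried \alarm, since the alarm would have followed the rest of the path to $v$. Now substitute values for the indeterminates. Set to 1 the coefficients that forward input slot $i$ along path $i$, for $i=1,\dots,\ell$, and set all others to 0. The formal header on the last unit arc of path $i$ becomes the $i$-th unit vector, whatever admissible headers the faulty nodes sent. So these $\ell$ formal headers have nonzero determinant. It remains nonzero at the coefficients fixed in $\F$.
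\end{proof}

\subsection{Phase Vote}
Each node $u$ floods $\tau_u$. The nodes then vote, each proposing 1 if it halted and 0 otherwise. The result defines a {\em reference value} $x^b$ for each block $b$ of the frame.
\begin{enumerate}
\item If the result is 1, the frame is a {\em fallback frame}. The nodes run the one-bit algorithm on every bit of their inputs for the frame. Its outputs form the reference values.
\item If the result is 0, the frame is {\em regular}. Some fault-free node never halted, and so accepted every block. The value $x^b$ is the common estimate of Theorem \ref{thm:transmit}(a).
\end{enumerate}
In both cases, if the fault-free nodes have a common input for block $b$, then $x^b$ is that input.

\subsection{Phase Repair}
\label{sec:repair}
In a regular frame, a node that did not accept a block must still learn its reference value. The nodes that know the value may never hear that it is needed.
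\begin{enumerate}
\item Each halted node floods what it received during the block in which it halted, and during the next block of the frame if there is one. It includes the block numbers.
\item Each node that did not accept every block computes the reference value of the {\em first} block it did not accept.
\end{enumerate}
The next theorem makes step 2 possible. It is the only place where $E^*$ is used.

\begin{theorem}[Correctness of Phase Repair]
\label{thm:repair}
Let $v$ be a fault-free node that did not accept block $b$ of a regular frame. Consider a time by which the algorithm has required every node $u$ with
\begin{equation}
\label{eq:window}
\tau_v-n<\tau_u\le T_b+n^2
\end{equation}
to flood what it received during block $b$, and this flood has ended. Then the view of $v$ determines $x^b$.
\end{theorem}

\begin{proof}
Take two executions, with faulty sets $F_1,F_2\not\ni v$, in which $v$ has the same view. The frame is regular in both. Let $Y$ be the set of nodes with a path to $v$ in $G-(F_1\cup F_2)$. Whatever a node of $Y$ floods reaches $v$ intact in both executions, and is therefore the same in both. This applies in particular to the halting times.

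For $1\le j\le n+1$, put
\[
S_j=\{u\in Y:\tau_u\le T_b+jn\}.
\]
These sets increase with $j$ and contain $v$. So $S_j=S_{j+1}$ for some $j\le n$. Call this set $S$.

Let $N_i$ be the set of nodes of $G-F_i$ that are not reachable from $S$ in $G-F_i$. By (\ref{eq:spread}), every node that is reachable halts before step $T_b+(j+1)n$ in execution $i$. This has two consequences. First, $N_i$ contains a fault-free node that never halted, so $N_i$ is nonempty and closed in $G-F_i$. Second, $Y\setminus S\subseteq N_1\cap N_2$.

The set $S$ is disjoint from $F_1\cup F_2\cup N_1\cup N_2$. Every link entering it starts in $F_1\cup F_2$ or in $Y\setminus S$. Thus $F_1,F_2,N_1,N_2,S$ meet the conditions in the definition of $E^*$, and
\[
c(Y\setminus S,S)=c(N_1\cap N_2,S)\ge E^*\ge C.
\]
So at least $k$ unit links go from $Y\setminus S$ to $S$. Their senders accepted block $b$ in both executions. Hence in each execution their records fit the reference value of that execution. Their receivers satisfy (\ref{eq:window}), by (\ref{eq:spread}), and have flooded these records. The records are therefore the same in both executions. By Corollary \ref{cor:code}, so are the reference values.
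\end{proof}

There are finitely many executions, so $v$ can find $x^b$ by searching for one that matches its view.

Step 1 supplies the floods that step 2 needs. Indeed, let $b$ be the first block that $v$ did not accept. If $b>1$, then $\tau_v>T_{b-1}+n$, so a node satisfying (\ref{eq:window}) halted during block $b-1$ or block $b$. If $b=1$, it halted during block 1. The other blocks that $v$ did not accept are recovered after the last frame.

\subsection{Phase Blame}
\label{sec:blame}
A fault-free node may pass on a corrupted packet. So one wrong packet does not show that its sender is faulty, and the receiver may have no way to consult the sender. We let each node count such events on its own, with a tolerance that grows with the step number.

A fault-free node $u$ can have two kinds of {\em anomaly} in a frame.
\begin{itemize}
\item It has an {\em input anomaly} if it is active and its input for a block $b$ differs from $x^b$. This anomaly is dated just before the first step of block $b$.
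\item It has the {\em link anomaly} $(w,t)$ if the link $wu$ is live and, in step $t$, carries an \alarm{} or a packet that does not fit the reference value of the current block. This anomaly is dated $t$.
\end{itemize}
If $u$ has an anomaly in the frame, it selects an earliest one and acts on it.
\begin{enumerate}
\item For an input anomaly, it becomes passive.
\item For a link anomaly $(w,t)$, it increments a counter for the pair $(w,t)$. Counters start at zero and are kept across frames. When this counter reaches $K_t=2n^{t-1}$, node $u$ declares the link $wu$ dead.
\end{enumerate}

\begin{theorem}[Correctness of Phase Blame]
\label{thm:blame}
Let $u$ be fault-free.
\begin{enumerate}
\item[(a)] If $u$ has no anomaly dated before $t$, then it is running in step $t$, and the packets it sends in that step fit the reference value. If it also has no anomaly dated $t$, it does not halt in step $t$.
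\item[(b)] Node $u$ has enough information to carry out the phase.
\item[(c)] The invariant holds for the next frame, and $u$ halts in at most $K=2n^{QP}$ frames in total.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Use induction on the steps, with the added claim that the estimates computed so far agree with the reference values. In generation $g$ of block $b$, node $u$ then uses the masks of $x^b$. In the absence of anomalies, all its slots satisfy $z_i=h_i\cdot x^b(g)$. So do their combinations, and its packets fit $x^b$. At the end of the generation, $x^b(g)$ is a solution in rule 4. It is the only one, by Theorem \ref{thm:transmit}(b).

(b) In a fallback frame, or if $u$ accepted every block, it knows all the reference values. Otherwise it knows them up to and including the first block $b$ that it did not accept. Since $\tau_u\le T_b+n$, part (a) places its earliest anomaly in one of these blocks.

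(c) Consider the frames so far. A fault-free node $w$ selects an input anomaly at most once. It selects a given link anomaly $(w',s)$ at most $K_s$ times, because the link is dead after that. So the number of frames in which $w$ has an anomaly dated before $t$ is at most
\begin{equation}
\label{eq:count}
1+(n-1)\sum_{s<t}K_s=K_t-1.
\end{equation}
By (a), only in such frames can $u$ have the anomaly $(w,t)$. So this counter stays below $K_t$, and $wu$ stays live. Finally, a node halts only in frames in which it has an anomaly. The bound $K$ follows from (\ref{eq:count}) with $t=QP+1$.
\end{proof}

After frame $W$ comes a {\em final repair}. Each node floods, with frame numbers, all it received in Phase Transmit of the at most $K$ frames in which it halted. Theorem \ref{thm:repair} now applies to every block of a regular frame that a fault-free node did not accept. Each node outputs the sequence of all reference values.

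Termination and consistency are immediate. For validity, suppose that the fault-free nodes have a common input. Then every reference value agrees with it, so none of them becomes passive. By Theorem \ref{thm:select}, Phase Select never returns ``stop''. Hence the output is the common input.

\subsection{Throughput Analysis}
\label{sec:throughput}
Take $q$ large enough that step and frame numbers fit in one packet. In this paragraph, implied constants depend only on $G$ and $\delta$. Flooding $r$ packets takes $O(r)$ rounds. So does running the one-bit algorithm in parallel on $rq$ bits. The costs are as follows.
\begin{itemize}
\item Each frame takes $QP$ rounds for Phase Transmit, and $O(P)$ rounds for its floods and its two votes. Phase Blame needs no communication.
\item A fallback frame takes $O(QP)$ further rounds. Some fault-free node halts in it, so there are at most $nK$ such frames.
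\item The final repair takes $O(KQP)$ rounds.
\end{itemize}
Thus every execution ends within $W(QP+\kappa P)+\kappa KQP$ rounds, for some $\kappa=\kappa(G,\delta)$. The rate is at least
\begin{equation}
\label{eq:rate}
k\delta\cdot\frac{B^Jm}{P}\cdot\frac{1}{1+\kappa/Q+\kappa K/W}\cdot\frac{q}{q+\eta}.
\end{equation}
First choose $\delta$ so that $k\delta$ is close to $C$. This fixes $J$ and $\kappa$. Next choose $m$, $B$ and $Q$ large, which fixes $\eta$ and $K$. Then choose $W$, and finally $q$. In this order, the last three factors of (\ref{eq:rate}) can be brought arbitrarily close to 1.

For infinite inputs, pad the algorithm to its worst-case duration and run it afresh on consecutive $L$-bit segments. Together with Theorem \ref{thm:upper}, this proves Theorem \ref{thm:main}.

\section{Capacity under Weaker Guarantees}

We now modify the algorithm to meet the other two bounds of Theorem \ref{thm:upper}. Section \ref{sec:main} used $U^*\ge C$ only in Theorem \ref{thm:transmit}(a), and $E^*\ge C$ only in Theorem \ref{thm:repair}. Both modifications rely on the following fact.

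\begin{theorem}
\label{thm:witness}
Suppose $D^*>0$, and consider a regular frame for which the invariant holds. For every fault-free $v$ and every fault set $F'\not\ni v$, some node that accepted every block has a path to $v$ in $G-(F\cup F')$.
\end{theorem}

\begin{proof}
Let $z$ be a fault-free node that never halted. Let $Z$ be the set of nodes with a path to $z$ in $G-F$. By (\ref{eq:spread}), they all accepted every block. Let $N$ be the closed set of nodes with a path to $v$ in $G-(F\cup F')$. Every link entering $Z$ starts in $F$. If $Z$ and $N$ were disjoint, the choice $S=Z$ would give $D^*=0$.
\end{proof}

\subsection{Throughput of Each Execution}

\begin{theorem}
Every feasible network has $C_{ex}=\min\{D^*,U^*\}$.
\end{theorem}

\begin{proof}
Take $C=\min\{D^*,U^*\}$, which we may assume positive. Use $Q=1$ and an infinite sequence of frames. Each frame runs Phase Select, Phase Transmit, and the vote on halting. In a regular frame, a node that accepted the block outputs it at once. The remaining work is postponed to a {\em settlement} of the frame, after which the other nodes output it too.

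A fallback frame is settled by bitwise consensus, as before. To settle a regular frame, each node floods its estimate if it accepted, and a blank otherwise. Node $v$ looks for a fault set $F'\not\ni v$ and a value $x$ such that all non-blank copies received along paths avoiding $F'$ equal $x$. The set $F$ and the reference value qualify. By Theorem \ref{thm:witness}, no other value does. Every settlement is padded to the same length, which is $O(P)$ rounds.

Group the frames into {\em stages}, where stage $j\ge0$ has $2^j$ frames. Fix an integer $d\ge1$. The frames of stage $j$ are settled during stage $j+d$, one after every $2^d$ frames. At the end of stage $j+d$, each node knows all its anomalies in stage $j$, defined by the status and live links it had then. It selects one whose date within its frame is smallest. It acts on it as in Phase Blame, with the thresholds
\[
K_t=d+2+(n-1)\sum_{s<t}(K_s+d).
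\]

Each action takes effect $d$ stages late. So a fault-free node selects an input anomaly for at most $d+1$ stages, and a given link anomaly dated $s$ for at most $K_s+d$ stages. Suppose $u$ selects $(w,t)$ for some stage, with $w$ fault-free. By Theorem \ref{thm:blame}(a), node $w$ selects an anomaly dated before $t$ for the same stage. This happens for at most $K_t-1$ stages. By induction on the stages, the invariant always holds.

If Phase Select returns ``stop'', the nodes finish the pending settlements and output zeros for the current and later frames, on the same schedule. As before, this cannot happen when the fault-free inputs are equal. So the algorithm is consistent and valid.

The counts above show that only finitely many stages contain an anomaly. After the last such stage, no fault-free node halts, and every frame is output at once. After $d$ more stages, all earlier frames have been output too. Hence in every execution $b(t)/t$ converges to a limit of at least
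\[
k\delta\cdot\frac{B^Jm}{P}\cdot\frac{1}{1+\kappa/P+\kappa2^{-d}}\cdot\frac{q}{q+\eta},
\]
for some $\kappa=\kappa(G,\delta)$. This can be made arbitrarily close to $C$.
\end{proof}

\subsection{Vanishing Error}

Here we use hashing, as Fitzi and Hirt \cite{FH} did for multi-valued agreement. In $(2f+1)$-connected networks $D^*=I^*$, which is the rate reported in \cite{LV12a}.

\begin{theorem}
Every feasible network has $C_{rand}=D^*$.
\end{theorem}

\begin{proof}
Take $C=D^*$, which we may assume positive. For a block value $x$, let $p_x$ be the polynomial whose coefficients are its $B^J\ell$ symbols. A {\em fingerprint} of $x$ is a pair $(r,p_x(r))$ with a fresh uniform $r\in\F$. It {\em fits} $x'$ if $p_{x'}(r)=p_x(r)$. If $x'\ne x$ is fixed before $r$ is drawn, such a {\em collision} has probability at most $B^J\ell\,2^{-q}$. We make two changes to the algorithm of Section \ref{sec:main}, and first assume that no collision occurs.

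{\em Phase Transmit.} After the last generation of each block, insert one step lasting two rounds, and let $T_b$ denote this step. In it, each running node sends a fingerprint of its estimate on every outgoing link. A node halts if a fingerprint received on a live link does not fit its own estimate. In the definition of anomalies, fingerprints count as packets. The proof of Theorem \ref{thm:blame} is unaffected.

Consider the set $N$ in the proof of Theorem \ref{thm:transmit}(a). It is connected when directions are ignored, since two components would be disjoint closed sets in $G-F$ and would give $D^*=0$. Adjacent nodes of $N$ passed the fingerprint test, so their estimates are equal. Hence Theorem \ref{thm:transmit}(a) still holds.

{\em Repairs.} We change both Phase Repair and the final repair. To recover $x^b$, node $v$ lists every block value that fits records of some $k$ distinct unit links, among the copies for block $b$ that it received in the repair flood. By Corollary \ref{cor:code}, the length of the list is bounded in terms of $G$ and $\delta$.

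The list contains $x^b$. To see this, let $S$ be the set of nodes that did not accept $b$ and have a path to $v$ in $G-F$. It contains $v$, and is disjoint from the closed set $Z$ in the proof of Theorem \ref{thm:witness}. By the definition of $D^*$ with $F'=\emptyset$, at least $k$ unit links enter $S$ from fault-free nodes. Their senders accepted $b$, so their records fit $x^b$. Their receivers satisfy (\ref{eq:window}), so these records reach $v$.

Next, each node floods fresh fingerprints of the blocks it accepted, and blanks for the others. This covers the current frame in Phase Repair, and all frames in the final repair. Node $v$ chooses a listed value $x$ and a fault set $F'\not\ni v$ such that $x$ fits all fingerprints for block $b$ received along paths avoiding $F'$. The pair $x^b,F$ qualifies. By Theorem \ref{thm:witness}, every qualifying $x$ fits a genuine fingerprint of $x^b$, and so equals $x^b$. This replaces Theorem \ref{thm:repair}.

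The algorithm is therefore correct unless a collision occurs between a fingerprint drawn by an uncorrupted node and an estimate or list entry of an uncorrupted node. Each such value is fixed before the fingerprint is drawn. The number of comparisons is bounded independently of $q$. So the failure probability tends to zero as $q\to\infty$. To bound the time in all cases, a node takes a default whenever a required choice does not exist, and stops at the deadline.

The fingerprints add a number of rounds per block that is bounded in terms of $G$ and $\delta$. This is negligible for large $P$. So the analysis of Section \ref{sec:throughput} gives every rate below $D^*$.
\end{proof}

\end{document}
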